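\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Variance Decomposition, Dilations and Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of the variance decomposition theorem of Yang and Tabak: the variance of labeled data is the variance of the Wasserstein barycenter of its conditional distributions, plus the cost of transporting them to that barycenter. The proof compares a barycenter with its own dilations, along which the cost is an explicit quadratic polynomial. It applies to every barycenter and every measurable label space, with no assumption on moments or densities. The existence of a barycenter is proved as well, and the only tool used beyond basic measure theory is Prokhorov's theorem. A similar comparison gives the barycenter of Gaussian conditionals.
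\end{abstract}

\section{Introduction}

Data $x\in\R^d$ often come with a label $z$, such as a patient's age or the batch in which a measurement was taken. One can remove the effect of the label by moving all the conditional distributions $\rho(x|z)$ onto a common distribution $\mu$. The target that is cheapest to reach, in mean squared displacement, is called a Wasserstein barycenter.

Yang and Tabak \cite[Theorem 3]{YT} proved that the variance removed by this operation is exactly its cost. If $\nu$ is the law of the label, then there is a barycenter $\mu$ such that
\begin{equation}\label{eq:YT}
\Var(\rho(x))-\Var(\mu)=\int_Z W_2^2\big(\rho(x|z),\mu\big)\,d\nu(z).
\end{equation}
Their approach to latent variable discovery rests on this identity, which turns the search for the most informative label into the maximization of a transport cost. This paper gives a short proof of it in full generality.

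\subsection{Related work}

The proof in \cite[Appendix D]{YT} starts from finitely many absolutely continuous conditionals. In that case it uses Brenier's theorem, the absolute continuity of the barycenter, and the identity of Agueh and Carlier \cite{AC} for the average of the optimal maps. The general case is then reached by approximation in the Wasserstein space over the Wasserstein space. Most of the work lies in showing that the approximate barycenters converge together with their second moments. Approximation is also the method of the existence theorem of Le Gouic and Loubes \cite{LL}.

A shorter route can be assembled from known results when second moments are finite. One takes a barycenter, selects optimal couplings measurably in $z$ \cite[Corollary 5.22]{V08}, and joins them into a law for the triple $(x,y,z)$. One then shows that $\E[x\,|\,y]=y$ and applies the law of total variance. For versions of this conditional mean property, see \cite{AC,ABCM} and \cite[Lemma 4.3]{KP}. Our proof omits everything in this route except the existence of the barycenter. It uses no optimal coupling or map, no measurable selection, no conditional expectation and no approximation of the data.

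Optimizing over a scale factor is a known idea. Takatsu and Yokota \cite{TY} showed that the quadratic Wasserstein space over a Hilbert space is a metric cone, and formula \eqref{eq:cone} below is a form of its law of cosines. The closest precedent that we know is the work of Hiew, Lim, Pass and de Souza \cite[formula (19) and Theorem 4.9]{HLPS}. They project a single measure onto a cone of measures, and obtain an optimality condition that compares $W_2^2$ with a difference of second moments. Radial optimization also appears for barycenters of finitely many matrices in \cite[Appendix C]{Sra}, and of elliptical distributions in \cite[Section 3.1]{Ell}. What we add is the observation that dilations, taken about an arbitrary center, suffice for the whole of \eqref{eq:YT}.

\subsection{Sketch of our approach}

Suppose that $y\in\R^d$ is the point closest to $x$ on the ray $\{ty: t>0\}$. Then the triangle $0,y,x$ has a right angle at $y$, so that $\|x\|^2=\|y\|^2+\|x-y\|^2$. One way to see this is to minimize in $t$ the expression
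\begin{equation}\label{eq:stewart}
\|x-ty\|^2=t\|x-y\|^2+(1-t)\|x\|^2-t(1-t)\|y\|^2 .
\end{equation}
This is Stewart's identity from plane geometry, and it is checked by expanding the squares.

Only the first term on the right involves both $x$ and $y$, and its coefficient is positive. Hence the identity survives both minimization over couplings and averaging over the label. A barycenter is at least as good as each of its dilations, so the same right angle appears between distributions. We obtain a decomposition of the second moment about any chosen origin, and minimizing over the origin gives the variance.

Section \ref{sec:theory} fixes the notation and states the results, and Section \ref{sec:conclusions} summarizes them. Appendices \ref{app:existence} and \ref{app:variance} contain the complete proof of the variance decomposition. Appendix \ref{app:gaussian} is an application to Gaussian conditionals.

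\section{Theoretical foundation}\label{sec:theory}

\subsection{Preliminaries}

For a Polish space $X$, let $P(X)$ be its set of Borel probability measures, with the topology of weak convergence. Prokhorov's theorem \cite{Bil} states that a subset of $P(X)$ is relatively compact if and only if it is tight. We write $T\#\eta$ for the image of a measure $\eta$ under a map $T$.

The label space $Z$ is an arbitrary measurable space. A labeled distribution $\rho(x,z)=\rho(x|z)\nu(z)$ consists of a probability measure $\nu$ on $Z$ and a measurable map $z\mapsto\rho_z:=\rho(\cdot|z)\in P(X)$. The letter $\rho$ alone denotes the marginal $\int\rho_z\,d\nu(z)$.

The variance of $\eta\in P(\R^d)$ is
\begin{equation}\label{eq:var}
\Var(\eta)=\inf_{a\in\R^d}\int\|x-a\|^2\,d\eta(x)\in[0,\infty].
\end{equation}
It is finite exactly when $\eta$ has a finite second moment, and the infimum is then attained at the mean.

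\subsection{Optimal transport and barycenter}

Let $X,Y$ be Polish spaces and $c:X\times Y\to[0,\infty)$ a continuous cost. For $\alpha\in P(X)$ and $\beta\in P(Y)$, let $I_c(\alpha,\beta)\in[0,\infty]$ be the infimum of $\int c\,d\pi$ over all couplings $\pi$ of $\alpha$ and $\beta$. When $X=Y=\R^d$ and $c(x,y)=\|x-y\|^2$, this is $W_2^2(\alpha,\beta)$.

\begin{definition}
The \emph{total transport cost} to $\mu\in P(Y)$ is
$$F(\mu)=\int_Z I_c(\rho_z,\mu)\,d\nu(z)\in[0,\infty].$$
A \emph{barycenter} is a minimizer of $F$ over $P(Y)$. For the squared Euclidean cost, it is called a \emph{Wasserstein barycenter}.
\end{definition}

Call $c$ \emph{coercive} if, for each compact $K\subseteq X$ and each $R>0$, there is a compact $L\subseteq Y$ such that $c\geq R$ on $K\times(Y\setminus L)$. The squared Euclidean cost is coercive: take for $L$ the closed $\sqrt R$-neighborhood of $K$.

\begin{theorem}[Existence]\label{thm:existence}
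The total transport cost is well defined. If $c$ is coercive, then every labeled distribution has a barycenter.
\end{theorem}

\begin{proof}
See Appendix \ref{app:existence}. The argument is the usual direct method.
\end{proof}

\begin{remark}
After adding a constant to the cost, this includes the existence of barycenters in \cite[Theorem 1]{YT}, whose Assumption 1 implies coercivity. Fatou's lemma takes the place of the Kantorovich duality used there. We neither need nor revisit the joint-measure and minimax reformulations of the barycenter problem given in that paper.
\end{remark}

\subsection{Variance decomposition}

\begin{theorem}[Variance decomposition]\label{thm:variance}
Let $Z$ be any measurable space and $\rho(x|z)\nu(z)$ any labeled distribution on $\R^d\times Z$. A Wasserstein barycenter exists, and every Wasserstein barycenter $\mu$ satisfies
\begin{equation}\label{eq:main}
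\Var(\rho)=\Var(\mu)+\int_Z W_2^2(\rho_z,\mu)\,d\nu(z)
\end{equation}
in $[0,\infty]$. If $\Var(\rho)<\infty$, then $\mu$ and $\rho$ have the same mean.
\end{theorem}

\begin{proof}
See Appendix \ref{app:variance}. The main step is that, if $\mu_t$ is the dilation of $\mu$ by $t>0$ and the second moments are finite, then
$$F(\mu_t)-F(\mu)=(1-t)\Big(\int\|x\|^2d\rho-F(\mu)-t\int\|y\|^2d\mu\Big).$$
The left side is nonnegative and the factor $1-t$ changes sign at $t=1$, so the other factor must vanish there.
\end{proof}

\begin{remark}
Formula \eqref{eq:main} gives \eqref{eq:YT} whenever the difference in \eqref{eq:YT} is defined, that is, unless both variances are infinite. In that last case the additive form is the meaningful one. For example, if $Z$ is a single point and $\Var(\rho)=\infty$, then the only barycenter is $\rho$, at cost zero. The additive form is also what the treatment of infinite moments in \cite[Appendix D]{YT} establishes.
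\end{remark}

\begin{remark}
When $\rho$ and $\mu$ have finite second moments, the only competitors used in the proof are the images of $\mu$ under $y\mapsto a+t(y-a)$, with $a\in\R^d$ and $t>0$. So \eqref{eq:main} also holds if $\mu$ merely minimizes $F$ within a class preserved by these maps. Examples are the measures with at most $N$ atoms, the product measures, and the Gaussian measures.
\end{remark}

\subsection{Gaussian conditionals}

The approximation lemmas of \cite{YT} are used there a second time, to extend the Gaussian barycenter formula of \cite{AC} to arbitrary label spaces. They can be avoided here too, by comparing with linear perturbations in place of dilations.

\begin{theorem}[{\cite[Theorem 5]{YT}}]\label{thm:gaussian}
Suppose that $\Var(\rho)<\infty$ and that each $\rho_z$ is a Gaussian $\mathcal N(m_z,S_z)$, possibly degenerate. Then there is a Wasserstein barycenter $\mathcal N(m,S)$ with
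$$m=\int m_z\,d\nu(z),\qquad S=\int\big(S^{1/2}S_zS^{1/2}\big)^{1/2}d\nu(z).$$
If $S_z$ is positive definite on a set of positive $\nu$-measure, then there is no other barycenter.
\end{theorem}

\begin{proof}
See Appendix \ref{app:gaussian}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The variance decomposition follows from two facts:
\begin{enumerate}
\item The total transport cost attains its minimum, by tightness and Fatou's lemma.
\item Along the dilations of a minimizer, the cost is a quadratic polynomial in the scale factor, and it is stationary at $1$.
\end{enumerate}
Neither fact depends on the number of labels or on the regularity of the conditionals, which is why no reduction to a special case is needed.

\bigskip
\centerline{\bf\Large Appendices}
\appendix

\section{Proof of Theorem \ref{thm:existence}}\label{app:existence}

We use two standard facts, and include their proofs.

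\begin{lemma}\label{lem:lsc}
The function $I_c$ is lower semicontinuous on $P(X)\times P(Y)$. In particular, $z\mapsto I_c(\rho_z,\mu)$ is measurable and $F$ is well defined.
\end{lemma}

\begin{proof}
Suppose that $\alpha_n\to\alpha$, $\beta_n\to\beta$ and $I_c(\alpha_n,\beta_n)\leq \ell<\infty$. Choose couplings $\pi_n$ of $\alpha_n$ and $\beta_n$ with cost at most $\ell+1/n$. Their marginals are tight, so they are tight, and a subsequence converges to a coupling $\pi$ of $\alpha$ and $\beta$. For every $k$, the function $\min(c,k)$ is bounded and continuous, so $\int\min(c,k)\,d\pi\leq\ell$. Letting $k\to\infty$ gives $I_c(\alpha,\beta)\leq\ell$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $f,g\geq0$ be Borel functions, $\lambda>0$ and $\mu\in P(Y)$. If $g(y)\leq f(x)+\lambda c(x,y)$ for all $x,y$, then
$$\int g\,d\mu\leq\int f\,d\rho+\lambda F(\mu).$$
Likewise, $f(x)\leq g(y)+\lambda c(x,y)$ implies $\int f\,d\rho\leq\int g\,d\mu+\lambda F(\mu)$.
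\end{lemma}

\begin{proof}
For fixed $z$, integrate against a coupling of $\rho_z$ and $\mu$ and take the infimum over couplings. Then integrate in $z$.
\end{proof}

If $F\equiv\infty$, then every measure is a barycenter. Otherwise, take a minimizing sequence with $F(\mu_n)\leq M$ for some $0<M<\infty$. Given $\epsilon>0$, choose a compact $K$ with $\rho(X\setminus K)\leq\epsilon$, and let $L$ be the compact set that coercivity provides for $R=M/\epsilon$. Then
$$\mathbf 1_{Y\setminus L}(y)\leq\mathbf 1_{X\setminus K}(x)+c(x,y)/R,$$
so Lemma \ref{lem:transfer} gives $\mu_n(Y\setminus L)\leq2\epsilon$ for all $n$. By Prokhorov's theorem, we may assume that $\mu_n$ converges to some $\mu\in P(Y)$. Lemma \ref{lem:lsc} and Fatou's lemma yield
$$F(\mu)\leq\int\liminf_n I_c(\rho_z,\mu_n)\,d\nu(z)\leq\liminf_n F(\mu_n)=\inf F .$$
Thus $\mu$ is a barycenter. \qed

\section{Proof of Theorem \ref{thm:variance}}\label{app:variance}

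A barycenter exists by Theorem \ref{thm:existence}. Let $\mu$ be any barycenter. We claim that
\begin{equation}\label{eq:moment}
\int\|x-a\|^2d\rho(x)=\int\|y-a\|^2d\mu(y)+F(\mu)\qquad\text{for every }a\in\R^d.
\end{equation}
By \eqref{eq:var}, taking the infimum over $a$ gives \eqref{eq:main}. When $\Var(\rho)<\infty$, comparing the terms linear in $a$ shows that the means agree.

To prove \eqref{eq:moment}, place the origin at $a$ and write
$$A=\int\|x\|^2d\rho,\qquad B=\int\|y\|^2d\mu,\qquad C=F(\mu).$$
We must show that $A=B+C$. Apply Lemma \ref{lem:transfer} to $\|x\|^2\leq2\|y\|^2+2\|x-y\|^2$, and to the same inequality with $x$ and $y$ exchanged. Together with the minimality of $\mu$, this gives
$$A\leq2B+2C,\qquad B\leq2A+2C,\qquad C\leq F(\delta_0)=A.$$
If $A=\infty$, the first inequality gives $B+C=\infty$, as required. Otherwise, the other two show that $A,B,C$ are all finite, and $\rho_z$ has a finite second moment for $\nu$-almost every $z$.

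For $t>0$, let $\mu_t$ be the image of $\mu$ under $y\mapsto ty$. The map $(x,y)\mapsto(x,ty)$ carries the couplings of $\rho_z$ and $\mu$ bijectively onto those of $\rho_z$ and $\mu_t$. Integrate \eqref{eq:stewart} against a coupling of $\rho_z$ and $\mu$, and take the infimum. The last two terms do not depend on the coupling, so for almost every $z$,
\begin{equation}\label{eq:cone}
W_2^2(\rho_z,\mu_t)=t\,W_2^2(\rho_z,\mu)+(1-t)\int\|x\|^2d\rho_z-t(1-t)B.
\end{equation}
Integrating in $z$ and using the minimality of $\mu$, we obtain
$$0\leq F(\mu_t)-F(\mu)=(1-t)(A-C-tB)\qquad\text{for all }t>0.$$
Divide by $|1-t|$. Letting $t\uparrow1$ gives $A\geq B+C$, and letting $t\downarrow1$ gives $A\leq B+C$. \qed

\section{Proof of Theorem \ref{thm:gaussian}}\label{app:gaussian}

This appendix alone uses two further classical results. The first is that, for positive semidefinite $S$ and $S'$ \cite{Gel},
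\begin{equation}\label{eq:bures}
W_2^2\big(\mathcal N(m',S'),\mathcal N(m,S)\big)=\|m'-m\|^2+\Tr S'+\Tr S-2\Tr\big(S^{1/2}S'S^{1/2}\big)^{1/2}.
\end{equation}
The second is Brenier's theorem \cite[Theorem 2.12]{V03}: if $\alpha,\beta\in P(\R^d)$ have finite second moments and $\alpha$ has a density, then they have exactly one optimal coupling, and it has the form $(Id,T)\#\alpha$.

\medskip
\emph{A Gaussian barycenter.} Let $\mu$ be a barycenter. By Theorem \ref{thm:variance}, it has mean $m=\int m_z\,d\nu$ and a finite covariance $S$. Put $\gamma=\mathcal N(m,S)$. Given a coupling of $\rho_z$ and $\mu$, the Gaussian on $\R^{2d}$ with the same mean and covariance couples $\rho_z$ and $\gamma$ at the same cost. This gives Gelbrich's bound $W_2(\rho_z,\gamma)\leq W_2(\rho_z,\mu)$, so $\gamma$ is a barycenter too.

\medskip
\emph{The covariance.} Put $R=S^{1/2}$ and $K_z=(RS_zR)^{1/2}$. For fixed $z$, take a polar decomposition $RS_z^{1/2}=K_zU$ with $U$ orthogonal, and set $D=S_z^{1/2}U^T$. Then $DD^T=S_z$ and $RD=K_z$. In terms of the Frobenius norm, \eqref{eq:bures} reads
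$$W_2^2(\rho_z,\gamma)=\|m_z-m\|^2+\|D-R\|_{\mathrm F}^2 .$$
Let $G$ be a standard normal vector. For a $d\times d$ matrix $H$, let $\gamma_H$ be the law of $m+R(I+H)G$. Coupling this vector with $m_z+DG$, whose law is $\rho_z$, gives
\begin{align*}
W_2^2(\rho_z,\gamma_H)&\leq\|m_z-m\|^2+\|D-R-RH\|_{\mathrm F}^2\\
&=W_2^2(\rho_z,\gamma)-2\Tr\big[H^T(K_z-S)\big]+\|RH\|_{\mathrm F}^2 .
\end{align*}
The last expression no longer involves the choice of $U$. The positive semidefinite matrix $K_z$ is a continuous function of $S_z$, and $2\Tr K_z\leq\Tr S+\Tr S_z$, so $K=\int K_z\,d\nu$ exists. Integrating in $z$ and using $F(\gamma_H)\geq F(\gamma)$, we find
$$2\Tr\big[H^T(K-S)\big]\leq\|RH\|_{\mathrm F}^2 .$$
Take $H=\epsilon(K-S)$, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $K=S$.

\medskip
\emph{Uniqueness.} This is the usual convexity argument. Let $\mu$ and $\mu'$ be barycenters; both have finite second moments by Theorem \ref{thm:variance}. Averaging couplings shows that
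$$W_2^2\big(\rho_z,\tfrac12(\mu+\mu')\big)\leq\tfrac12W_2^2(\rho_z,\mu)+\tfrac12W_2^2(\rho_z,\mu'),$$
and minimality forces equality for almost every $z$. Choose such a $z$ with $S_z$ positive definite, and let $T$ and $T'$ be the optimal maps from $\rho_z$ to $\mu$ and $\mu'$. The average of $(Id,T)\#\rho_z$ and $(Id,T')\#\rho_z$ is then an optimal coupling, so it is concentrated on a single graph. Hence $T=T'$ holds $\rho_z$-almost everywhere, and $\mu=\mu'$. \qed

\end{document}
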